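\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\knl}{\mathfrak{K}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ext}{{\textstyle\bigwedge^{m}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Convergence for the Metric on\\
Dynamical Systems with Perron-Frobenius Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

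\begin{document}
\maketitle

\begin{abstract}
A metric that compares dynamical systems over infinite time is useful for learning only if finite data approximate it. In this paper, we give a short proof of the convergence theorem of Ishikawa, Fujii, Ikeda, Hashimoto and Kawahara for their metric defined with Perron-Frobenius operators. One elementary lemma on the inner product of two time series covers the semi-stable, the admissible and the linear cases. The proof also gives a formula for the limit, and removes the restriction on the Banach limit in the admissible case. We illustrate it with rotations of the unit disk and with unstable linear systems.
\end{abstract}

\section{Introduction}

To classify time series by the dynamics behind them, one needs a metric or a kernel on dynamical systems. Martin \cite{Martin00} obtained such a metric for ARMA models from the cepstrum, and De~Cock and De~Moor \cite{DD02} expressed it through principal angles. Vishwanathan et al.\ \cite{VSV07} built kernels from the Binet-Cauchy formula, with a discount factor to make the sums over time converge. Lauwers and De~Moor \cite{LD18} obtained an interpretation by angles for completely unstable models by inverting their poles and zeros. More recently, distances on a finite horizon have been studied for linear \cite{PC25} and nonlinear systems \cite{SV26}.

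Ishikawa et al.\ \cite{IFI18} defined a metric on nonlinear systems without discounting. They form a squared cosine $A_m^T$ from the first $T$ outputs and apply a Banach limit in $T$. The main theorem behind this metric says that the Banach limit can be computed: $A_m^T$ converges for semi-stable systems, and its Ces\`aro means converge for admissible ones \cite[Proposition~3.6]{IFI18}. Its linear counterpart says that $A_q^T$ converges for all linear systems of order $q$ and recovers the distance of De~Cock and De~Moor \cite[Proposition~4.1]{IFI18}. The only proofs we know are the original ones. The first expands the kernel in a series over $2m$ eigenvalue indices, and then uses growth estimates in the semi-stable case and truncation in the admissible case. The second is a separate computation with Jordan blocks and sums of products of binomial coefficients. Both need the rescaled denominators to stay away from zero. This is not verified in \cite{IFI18}, and it can fail for the scaling used there in the linear case (Subsection~\ref{ssec:growing}).

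In this paper, we prove both results in full by one method. We rescale the individual outputs \emph{before} taking the exterior product. A rescaled output is concentrated at the start of the time window, or spread over it, or concentrated at its end, and in each case it has an explicit profile. The only estimate needed is that inner products of outputs approach inner products of profiles. The denominators are controlled because the profiles are linearly independent. Thus the multiple series, the truncation and the Jordan block computation are all unnecessary, and the semi-stable case needs no argument of its own. We also find that all Banach limits agree on admissible systems, whereas \cite{IFI18} treats the Ces\`aro invariant ones.

Several ingredients come from earlier work. We keep from \cite{IFI18} the identity \eqref{eq:gram}, the scales $r^T$ and $T^{d+1/2}$, and the use of polynomial approximation for Ces\`aro means, although we assume none of its lemmas. Sorting initial values by growth rate goes back to Lyapunov \cite{Lyapunov}. The asymptotic orthogonality of stable, unit-root and explosive components is familiar in autoregression \cite{LW83,CW88}, as are the normalization by inverse powers of the transition matrix \cite{Anderson59} and the limits for polynomial and trigonometric regressors \cite{GR57}. That Banach limits agree on almost periodic sequences is due to Lorentz \cite{Lorentz48}.

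We proceed in the following order. Section~\ref{sec:pf} fixes the setting. Section~\ref{sec:metric} recalls the metric and states the convergence theorem and our lemma. Section~\ref{sec:linear} treats linear systems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Perron-Frobenius operator and output sequences}
\label{sec:pf}

We work in the setting of \cite{IFI18}, with complex Hilbert spaces. Let $\bm f\colon\mathcal M\to\mathcal M$ be a dynamical system, let $\phi$ be the feature map of a positive definite kernel $k$, and let $\hilb_{k,\mathcal M}$ be the closed span of $\phi(\mathcal M)$. The \emph{Perron-Frobenius operator} on this space satisfies $K_{\bm f}\circ\phi=\phi\circ\bm f$. An observable $h$ with values in a Hilbert space $H$ is represented by an operator $L_h$ with $L_h\circ\phi=h$. Initial values are represented by an operator $\I\colon\hilb_{\rm in}\to\hilb_{k,\mathcal M}$. These three operators are bounded. (For $L_h$ this is implicit in \cite{IFI18}; see Remark~\ref{rem:bounded}.)

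We call $D=(\bm f,h,\I)$ a \emph{triple} if $L_hK_{\bm f}^t\I$ is Hilbert-Schmidt for every $t\ge0$. The spaces $\hilb_{\rm in}$ and $H$ are common to all the triples being compared. The \emph{output} of $x\in\hilb_{\rm in}$ and its restriction to a window of length $T$ are
\[
y_x(t):=L_hK_{\bm f}^t\I x,\qquad S(T)x:=(y_x(0),\dots,y_x(T-1))\in H^T .
\]
Objects attached to a triple $D_i$ carry the subscript $i$.

\section{The Metric and Its Convergence}
\label{sec:metric}

We recall the metric in Subsection~\ref{ssec:def}, and turn to its approximation from finite data in Subsection~\ref{ssec:conv}.

\subsection{Definition}
\label{ssec:def}

For integers $m,T\ge1$, the kernel of \cite{IFI18} is
\begin{equation}
\label{eq:gram}
\knl_m^T(D_1,D_2):=\tr\ext\big(S_2(T)^*S_1(T)\big)
=\big\langle \ext S_1(T),\,\ext S_2(T)\big\rangle_{\HS},
\end{equation}
where $\ext$ denotes the exterior product (Appendix~\ref{app:ext}). Its normalization is
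\[
A_m^T(D_1,D_2):=\lim_{\epsilon\to+0}
\frac{|\epsilon+\knl_m^T(D_1,D_2)|^2}{(\epsilon+\knl_m^T(D_1,D_1))(\epsilon+\knl_m^T(D_2,D_2))}.
\]
This is the squared cosine of the angle between $\ext S_1(T)$ and $\ext S_2(T)$ if both are nonzero. It is $0$ if exactly one of them vanishes, and $1$ if both do. A \emph{Banach limit} is a positive, shift-invariant, bounded linear functional $\B$ on $\ell^\infty$ with $\B(1,1,\dots)=1$; it extends the ordinary limit. Put $\mathbf A_m:=(A_m^T)_{T\ge1}$ and $\A_m^\B:=\B(\mathbf A_m)$. For completeness, we include the reason why this defines a distance.

\begin{proposition}[{\cite[Propositions 3.1 and 3.2]{IFI18}}]
\label{prop:metric}
The kernels $\knl_m^T$ and $\A_m^\B$ are positive definite, and $(1-\A_m^\B)^{1/2}$ is a pseudo-metric on triples.
\end{proposition}
\begin{proof}
The argument, essentially that of \cite{IFI18}, is given in Appendix~\ref{app:metric}.
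\end{proof}

\begin{remark}
\label{rem:degenerate}
The rank of $S(T)$ is non-decreasing in $T$. Hence either $\ext S(T)=0$ for all $T$, and we call $D$ \emph{degenerate}, or $\ext S(T)\ne0$ for all large $T$. If $D_1$ or $D_2$ is degenerate, then $\mathbf A_m(D_1,D_2)$ is eventually constant. We may therefore exclude degenerate triples when proving convergence.
\end{remark}

\subsection{Convergence via profiles}
\label{ssec:conv}

From now on, $\hilb_{\rm in}=\CC^N$, with standard basis $e_1,\dots,e_N$.

\begin{definition}[\cite{IFI18}]
A triple is \emph{admissible} if $K_{\bm f}$ has unit eigenvectors $\varphi_1,\varphi_2,\dots$, with eigenvalues satisfying $|\lambda_1|\ge|\lambda_2|\ge\cdots$, such that $\I e_l=\sum_na_{l,n}\varphi_n$ and $\sum_n|a_{l,n}|<\infty$ for each $l$. It is \emph{semi-stable} if, in addition, $|\lambda_1|\le1$.
\end{definition}

The following is \cite[Proposition 3.6]{IFI18}, without its condition on $\B$ in the admissible case.

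\begin{theorem}
\label{thm:main}
If $D_1$ and $D_2$ are admissible, then the Ces\`aro means of $\mathbf A_m(D_1,D_2)$ converge to $\A_m^\B(D_1,D_2)$ for every Banach limit $\B$. If they are semi-stable, then $\mathbf A_m(D_1,D_2)$ itself converges to this value.
\end{theorem}
\begin{proof}
This is derived from Lemma~\ref{lem:profile} in Appendix~\ref{app:main}.
\end{proof}

To state the lemma, let $\UU$ be the unit circle, regarded here as an index set, and put
\[
\E:=\ell^2(\mathbb Z_{\ge0};H)\ \oplus\ L^2\big([0,1];\ell^2(\UU;H)\big)\ \oplus\ \ell^2(\mathbb Z_{\ge1};H).
\]
The variables in the three summands are the time $t$, the relative time $\xi=t/T$, and the remaining time $s=T-t$.

\begin{definition}
\label{def:profile}
A family $z_T\in H^T$ ($T\ge1$) has the \emph{profile} $p_T\in\E$ in each of the following cases, where $c>0$ and $0<\rho<1$ are constants.
\begin{enumerate}
\item[(a)] $z_T(t)=g(t)$ with $\|g(t)\|\le c\rho^t$, and $p_T=(g,0,0)$.
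\item[(b)] $z_T(t)=T^{-d-1/2}g(t)$ for an integer $d\ge0$, where $g(t)=t^d\sum_{\zeta\in\UU}\zeta^tb_\zeta+o(t^d)$ with $\sum_\zeta\|b_\zeta\|<\infty$, and $p_T=(0,\xi^d(b_\zeta)_\zeta,0)$.
\item[(c)] $z_T(T-s)-g_T(s)\to0$ as $T\to\infty$ for each $s\ge1$, where both terms have norm at most $c\rho^s$, and $p_T=(0,0,g_T)$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:profile}
If $z_T$ and $z_T'$ have profiles $p_T$ and $p_T'$, then $\langle z_T,z_T'\rangle=\langle p_T,p_T'\rangle+o(1)$ as $T\to\infty$.
\end{lemma}
\begin{proof}
The estimates are carried out in Appendix~\ref{app:profile}.
\end{proof}

\section{Linear Systems and Principal Angles}
\label{sec:linear}

For the linear kernel, a pair of matrices $\bm A_i$ and $\bm C_i$ with state dimension $q$ gives the triple $\bm D_i=(\bm A_i,\bm C_i,\bm I_q)$, whose outputs are $\bm C_i\bm A_i^tx$ for $x\in\CC^q$. It is \emph{observable} if only $x=0$ has zero output, and \emph{stable} if all eigenvalues of $\bm A_i$ have modulus less than $1$. For two observable stable systems, the distance of De~Cock and De~Moor \cite{DD02} is
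\begin{equation}
\label{eq:dd}
-\log\prod_{j=1}^q\cos^2\theta_j,
\end{equation}
where the $\theta_j$ are the principal angles between the ranges in $\ell^2$ of the observability maps $x\mapsto(\bm C_i\bm A_i^tx)_{t\ge0}$. A triple with a non-diagonalizable $\bm A_i$ is not admissible, but the same lemma applies to it.

\begin{theorem}[{\cite[Proposition 4.1]{IFI18}}]
\label{thm:linear}
For any two linear systems of order $q$, the limit of $A_q^T(\bm D_1,\bm D_2)$ exists. If both are observable and stable, its negative logarithm is \eqref{eq:dd}.
\end{theorem}
\begin{proof}
This is derived from Lemma~\ref{lem:profile} in Appendix~\ref{app:linear}.
\end{proof}

The proof shows that, for all observable systems, the limit is the product of the squared cosines of the principal angles between two explicit subspaces of $\E$.

\section{Illustrative Examples}
\label{sec:examples}

These examples are not used in the proofs.

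\subsection{Rotations of the disk}

For the Szeg\"o kernel on the unit disk, $\phi(z)=\sum_{n\ge0}\bar z^n\psi_n$ with $(\psi_n)$ orthonormal. The system $z\mapsto\alpha z$ with $|\alpha|\le1$, started at $z$ and observed through $\phi$, has the output $\sum_n\bar\alpha^{nt}\bar z^n\psi_n$. After division by $\sqrt T$, this is of type (b) with $d=0$, and $b_\zeta$ is the sum of $\bar z^n\psi_n$ over those $n$ with $\bar\alpha^n=\zeta$. Hence the profiles for $(\alpha,z)$ and $(\beta,w)$ have inner product $\sum_{n:\,\alpha^n=\beta^n}(\bar zw)^n$ if $|\alpha|=|\beta|=1$, and $1$ otherwise. This gives all five cases of the formula for $m=1$ in \cite[Section~5.1]{IFI18}. For instance, if $\alpha\bar\beta$ is a primitive $\nu$-th root of unity, then
\[
\lim_{T\to\infty}A_1^T=\frac{(1-|z|^2)(1-|w|^2)}{|1-(\bar zw)^\nu|^2}.
\]

\begin{remark}
\label{rem:bounded}
The boundedness of $L_h$ is used in \cite[Appendix D]{IFI18}, where $L_h$ is applied term by term to the eigenvector expansion, and the theorem is false without it. Indeed, the vectors $\phi(z)$ above are linearly independent. So, for an irrational rotation and $z\neq0$, a discontinuous $L_h$ can produce any scalar output. The constant $1$ and the indicator of a set $J$ give $A_1^T=|J\cap[0,T)|/T$, which need not converge.
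\end{remark}

\subsection{Growing outputs}
\label{ssec:growing}

Let $\bm A=\mathrm{diag}(2,-2)$ and $\bm C=(1,1)$. The initial values $(1,0)$ and $(1,1)$ give two admissible triples with $N=1$ and outputs $2^t$ and $2^t+(-2)^t$. Summing geometric series, we get $A_1^T=\frac12-\frac3{10}(-1)^T+o(1)$. Thus the averaging in Theorem~\ref{thm:main} is necessary.

Next, let $\bm A=\left(\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right)$ and $\bm C=(1,0)$, so that $\bm C\bm A^t=(2^t,\,t2^{t-1})$. In \cite[Appendix F]{IFI18}, the two columns are divided by $2^T$ and $T2^T$. At $t=T-s$ they then tend to $2^{-s}$ and $2^{-s-1}$. These sequences are proportional, so the limiting Gram determinant vanishes and the limiting ratio is $0/0$. We multiply by $\bm A^{-T}$ instead, and obtain the independent sequences $2^{-s}$ and $-s2^{-s-1}$.

\section{Conclusions}
\label{sec:concl}

We derived the convergence of the metric of \cite{IFI18}, for both nonlinear and linear systems, from one lemma on inner products and the linear independence of profiles. The argument identifies the limit and shows that the choice of Banach limit is irrelevant for admissible systems. A natural next question is the rate of convergence, which would tell how long a time series must be for the estimate to be reliable.

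\begin{thebibliography}{99}

\bibitem{Anderson59}
T.~W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.}, 30:676--687, 1959.

\bibitem{CW88}
N.~H. Chan and C.~Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.}, 16:367--401, 1988.

\bibitem{DD02}
K.~De~Cock and B.~De~Moor. Subspace angles between ARMA models. \emph{Systems \& Control Letters}, 46:265--270, 2002.

\bibitem{GR57}
U.~Grenander and M.~Rosenblatt. \emph{Statistical Analysis of Stationary Time Series}. Wiley, 1957.

\bibitem{IFI18}
I.~Ishikawa, K.~Fujii, M.~Ikeda, Y.~Hashimoto, and Y.~Kawahara. Metric on nonlinear dynamical systems with Perron-Frobenius operators. In \emph{Advances in Neural Information Processing Systems 31}, 2018. arXiv:1805.12324.

\bibitem{LW83}
T.~L. Lai and C.~Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.}, 13:1--23, 1983.

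\bibitem{LD18}
O.~Lauwers and B.~De~Moor. Applicability and interpretation of the deterministic weighted cepstral distance. arXiv:1803.03104, 2018.

\bibitem{Lorentz48}
G.~G. Lorentz. A contribution to the theory of divergent sequences. \emph{Acta Math.}, 80:167--190, 1948.

\bibitem{Lyapunov}
A.~M. Lyapunov. \emph{The General Problem of the Stability of Motion}. Kharkov, 1892. English translation, Taylor \& Francis, 1992.

\bibitem{Martin00}
R.~J. Martin. A metric for ARMA processes. \emph{IEEE Trans. Signal Process.}, 48:1164--1170, 2000.

\bibitem{PC25}
A.~Padoan and J.~Coulson. Distances between finite-horizon linear behaviors. \emph{IEEE Control Systems Letters}, 9:1772--1777, 2025.

\bibitem{SV26}
S.~Sutavani and U.~Vaidya. A data-driven Koopman-behavioral distance for nonlinear dynamical systems. arXiv:2609.06875, 2026.

\bibitem{VSV07}
S.~V.~N. Vishwanathan, A.~J. Smola, and R.~Vidal. Binet-Cauchy kernels on dynamical systems and its application to the analysis of dynamic scenes. \emph{Int. J. Comput. Vis.}, 73:95--119, 2007.

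\end{thebibliography}

\appendix

\section{Facts on exterior products}
\label{app:ext}

The $m$-th exterior product of a Hilbert space has the inner product
$\langle x_1\wedge\dots\wedge x_m,\,x_1'\wedge\dots\wedge x_m'\rangle=\det(\langle x_a,x_b'\rangle)_{a,b}$,
and a bounded operator $S$ acts on it by $(\ext S)(x_1\wedge\dots\wedge x_m)=Sx_1\wedge\dots\wedge Sx_m$. We use the following standard facts. The map $S\mapsto\ext S$ preserves products, adjoints and the Hilbert-Schmidt property, which gives the equality in \eqref{eq:gram}. We have $\ext S=0$ exactly when $S$ has rank less than $m$. In finite dimensions, the entries of $\ext S$ are the $m\times m$ minors of $S$, and $\ext S$ is injective if $S$ is.

\section{Proof of Proposition \ref{prop:metric}}
\label{app:metric}

By \eqref{eq:gram}, $\knl_m^T$ is positive definite. Adjoin one orthogonal line to the space of Hilbert-Schmidt operators in \eqref{eq:gram}. Let $Q_T(D)$ be the orthogonal projection onto the line spanned by $\ext S(T)$, or onto the extra line if $\ext S(T)=0$. Then $A_m^T(D_1,D_2)=\langle Q_T(D_1),Q_T(D_2)\rangle_\HS$. The form $\B((\langle X_T,Y_T\rangle_\HS)_T)$ on bounded sequences is positive semi-definite, and $Q(D):=(Q_T(D))_T$ has seminorm $1$. Hence $\A_m^\B$ is positive definite, and $(2-2\A_m^\B(D_1,D_2))^{1/2}$ is the seminorm of $Q(D_1)-Q(D_2)$. \qed

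\section{Proof of Lemma \ref{lem:profile}}
\label{app:profile}

In the cases (a), (b) and (c), $\|z_T(t)\|$ is at most a constant times $\rho^t$, $T^{-1/2}$ and $\rho^{T-t}$, respectively. Hence two families of different types have inner product $O(T^{-1/2})$, while their profiles are orthogonal. For two families of type (a), or two of type (c), the claim follows by dominated convergence in $t$, or in $s$.

For two families of type (b), the remainder $o(t^d)$ contributes a vector of norm $o(1)$ to the bounded family $z_T$, and likewise for $z_T'$. So
\[
\langle z_T,z_T'\rangle=\sum_{\zeta,\eta\in\UU}\langle b_\zeta,b_\eta'\rangle\cdot\frac1T\sum_{t=0}^{T-1}\Big(\frac tT\Big)^{d+d'}(\zeta\bar\eta)^t+o(1).
\]
The average over $t$ has modulus at most $1$. If $\zeta=\eta$, it is a Riemann sum for $\int_0^1\xi^{d+d'}d\xi$. Otherwise it tends to $0$ by summation by parts, since the partial sums of $(\zeta\bar\eta)^t$ are bounded. Dominated convergence in $(\zeta,\eta)$ gives the claim. \qed

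\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

By Remark~\ref{rem:degenerate}, we assume that neither triple is degenerate. Let $\Lambda$ be the set of the eigenvalues $\lambda_n$ of the two triples that have modulus greater than $1$. Let $\Omega:=\UU^\Lambda$, a compact group in the product topology, and let $\gamma:=(\lambda/|\lambda|)_{\lambda\in\Lambda}\in\Omega$. In the semi-stable case, $\Omega$ is a single point. In Steps 1 and 2 we treat one triple and omit its subscript.

\paragraph{Step 1: sorting the initial values.}
Collecting equal eigenvalues in the expansion of $\I x$, we obtain linear maps $B_\lambda\colon\CC^N\to H$ with
\[
y_x(t)=\sum_\lambda\lambda^tB_\lambda x,\qquad\sum_\lambda\|B_\lambda\|<\infty.
\]
Let $r_1>r_2>\cdots$ be the distinct values of $|\lambda_n|$ that are at least $1$; the list may be empty, finite or infinite. Put
\[
X_0:=\CC^N,\qquad X_j:=\{x\mid B_\lambda x=0\text{ whenever }|\lambda|\ge r_j\},\qquad W_{r_j}:=X_{j-1}\ominus X_j,
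\]
where $\ominus$ denotes the orthogonal complement. Inside $\bigcap_jX_j$, let $W_0$ be the orthogonal complement of the vectors with zero output. The spaces $W_r$ are mutually orthogonal, so only finitely many are nonzero. Let $W$ be their sum. Outputs vanish on $W^\perp$, so non-degeneracy gives $\dim W\ge m$.

If $0\ne x\in W_0$, then $y_x\ne0$. Moreover, $y_x$ decays exponentially, because the moduli $|\lambda_n|<1$ are bounded by the first of them. If $0\neq x\in W_r$ with $r\ge1$, then dominated convergence gives
\begin{equation}
\label{eq:leading}
y_x(t)=\sum_{|\lambda|=r}\lambda^tB_\lambda x+o(r^t),\qquad\text{and some $B_\lambda x$ in this sum is nonzero.}
\end{equation}

\paragraph{Step 2: the profiles.}
For $\omega\in\Omega$, define scales $\sigma_r(T)$ and a linear map $P(\omega)\colon W\to\E$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
$x\in W_r$ & $\sigma_r(T)$ & $P(\omega)x$ & type\\
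\midrule
$r=0$ & $1$ & $(y_x,\,0,\,0)$ & (a)\\[2pt]
$r=1$ & $\sqrt T$ & $\big(0,\,(B_\lambda x)_{|\lambda|=1},\,0\big)$ & (b), $d=0$\\[2pt]
$r>1$ & $r^T$ & $\big(0,\,0,\,(\sum_{|\lambda|=r}\omega_\lambda\lambda^{-s}B_\lambda x)_{s\ge1}\big)$ & (c)\\
\bottomrule
\end{tabular}
\end{center}
The last series converges in $\ell^2$ uniformly in $\omega$, so $P$ is continuous. Define $Z(T)\colon W\to H^T$ to be $S(T)/\sigma_r(T)$ on $W_r$. By Step 1, for $x\in W_r$ the family $Z(T)x$ has the profile $P(\gamma^T)x$. (For $r>1$, put $t=T-s$ in \eqref{eq:leading} and divide by $r^T$; the bounds in (c) hold with $\rho=1/r$.)

We claim that \emph{every $P(\omega)$ is injective}. Let $x=\sum_rx_r$ with $x_r\in W_r$ and $P(\omega)x=0$. The first two components give $x_r=0$ for $r\le1$. Suppose $x\ne0$, and let $r>1$ be the smallest index with $x_r\ne0$. The third component, multiplied by $r^s$, reads
\[
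0=\sum_{|\lambda|=r}(r/\lambda)^s\,\omega_\lambda B_\lambda x_r+o(1)\qquad(s\to\infty).
\]
By Lemma~\ref{lem:profile} for type (b) with $d=0$, the mean square of the right-hand side is $\sum_{|\lambda|=r}\|B_\lambda x_r\|^2$. This is positive by \eqref{eq:leading}, a contradiction.

\paragraph{Step 3: the angle.}
We have $S_i(T)=Z_i(T)\Sigma_i(T)$, where $\Sigma_i(T)$ maps $\CC^N$ onto the space $W$ of $D_i$, vanishes on $W^\perp$, and multiplies $W_r$ by $\sigma_r(T)$. Take a basis adapted to these subspaces. Then $\ext\Sigma_i(T)$ multiplies each wedge of $m$ distinct basis vectors either by $0$ or by a function $R^TT^{\kappa/2}$, and the second case occurs since $\dim W\ge m$. Let $\tau_i(T)$ be the function with the lexicographically largest $(R,\kappa)$. Then $\ext\Sigma_i(T)/\tau_i(T)$ converges to a nonzero operator $\Pi_i$. By Step 2,
\[
F_i(\omega):=\big(\ext P_i(\omega)\big)\Pi_i
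\]
is continuous and nowhere zero. As $\Omega$ is compact, $\|F_i\|_\HS$ is bounded away from zero.

Lemma~\ref{lem:profile}, applied to the basis vectors, gives $Z_j(T)^*Z_i(T)=P_j(\gamma^T)^*P_i(\gamma^T)+o(1)$ for $i,j\in\{1,2\}$. These are bounded matrices of fixed size, so their minors also differ by $o(1)$. By \eqref{eq:gram},
\[
\frac{\knl_m^T(D_i,D_j)}{\tau_i(T)\tau_j(T)}=\big\langle F_i(\gamma^T),F_j(\gamma^T)\big\rangle_\HS+o(1).
\]
The factors $\tau_i$ cancel in $A_m^T$, and we obtain
\begin{equation}
\label{eq:formula}
A_m^T(D_1,D_2)=\Phi(\gamma^T)+o(1),\qquad
\Phi:=\frac{|\langle F_1,F_2\rangle_\HS|^2}{\|F_1\|_\HS^2\,\|F_2\|_\HS^2}\in C(\Omega).
\end{equation}
In the semi-stable case $\Phi$ is constant, so $A_m^T$ converges.

In general, it remains to see that the Ces\`aro means of $(\Psi(\gamma^T))_T$ converge to its value under $\B$ for every $\Psi\in C(\Omega)$. The functions with this property form a closed subspace. By the Stone-Weierstrass theorem, it suffices to take for $\Psi$ a monomial in finitely many $\omega_\lambda$ and $\overline{\omega_\lambda}$. Then $\Psi(\gamma^T)=\zeta^T$ with $|\zeta|=1$. If $\zeta=1$, both values are $1$. Otherwise the Ces\`aro means tend to $0$, and shift invariance gives $\B((\zeta^T)_T)=\zeta\,\B((\zeta^T)_T)$, so this value is also $0$. \qed

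\section{Proof of Theorem \ref{thm:linear}}
\label{app:linear}

For $m=q$, non-degeneracy is observability, which we may assume by Remark~\ref{rem:degenerate}. We first treat one system. Write $\CC^q=E_<\oplus E_=\oplus E_>$, grouping the generalized eigenspaces of $\bm A$ according to $|\lambda|<1$, $|\lambda|=1$ and $|\lambda|>1$. On $E_=$, the binomial theorem gives
\[
y_x(t)=\sum_{d=0}^{q-1}t^d\sum_{|\lambda|=1}\lambda^tB_{\lambda,d}\,x
\]
with linear maps $B_{\lambda,d}$. Put $X_d:=\{x\in E_=\mid B_{\lambda,n}x=0\text{ for all $\lambda$ and all $n\ge d$}\}$ and $W_d:=X_{d+1}\ominus X_d$. Observability gives $X_0=0$, so $E_==\bigoplus_{d<q}W_d$. Define an invertible map $\Sigma(T)$ on $\CC^q$ and a linear map $P\colon\CC^q\to\E$ as follows, where $\bm A^T$ is the $T$-th power.
\begin{center}
\begin{tabular}{llll}
\toprule
$x$ in & $\Sigma(T)x$ & $Px$ & type\\
\midrule
$E_<$ & $x$ & $(y_x,\,0,\,0)$ & (a)\\[2pt]
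$W_d$ & $T^{d+1/2}x$ & $\big(0,\,\xi^d(B_{\lambda,d}\,x)_\lambda,\,0\big)$ & (b)\\[2pt]
$E_>$ & $\bm A^Tx$ & $\big(0,\,0,\,(\bm C\bm A^{-s}x)_{s\ge1}\big)$ & (c)\\
\bottomrule
\end{tabular}
\end{center}
In each row, $S(T)\Sigma(T)^{-1}x$ has the profile $Px$. In the last row, its entry at time $T-s$ is exactly $\bm C\bm A^{-s}x$, the inverse being taken on $E_>$.

The map $P$ is injective, as we check on each of its three components. On $E_<$, this is observability. On $E_=$, it holds because the powers $\xi^d$ are linearly independent and $W_d\cap X_d=0$. If $x\in E_>$ and $Px=0$, then the first $q$ outputs of $\bm A^{-q}x$ vanish. By the Cayley-Hamilton theorem all of them do, so $x=0$.

Now $\knl_q^T(\bm D_i,\bm D_j)=\det(S_j(T)^*S_i(T))$. Hence replacing $S_i(T)$ by $S_i(T)\Sigma_i(T)^{-1}$ does not change $A_q^T$, and Lemma~\ref{lem:profile} gives
\[
\lim_{T\to\infty}A_q^T(\bm D_1,\bm D_2)=\frac{|\det(P_2^*P_1)|^2}{\det(P_1^*P_1)\det(P_2^*P_2)}=|\det(U_2^*U_1)|^2,\qquad U_i:=P_i(P_i^*P_i)^{-1/2}.
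\]
The $U_i$ are isometries onto the ranges of the $P_i$, so the singular values of $U_2^*U_1$ are the cosines of the principal angles between these ranges. For stable systems, $P_i$ is the observability map, and we obtain \eqref{eq:dd}. \qed

\end{document}
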